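\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Yc}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Regret for Every Coalition\\ in D2D Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a device-to-device (D2D) network whose nodes cache coded content and serve each other's adversarial requests. Existing policies bound the regret of the network as a whole. We give a distributed policy that bounds the regret of all groups of devices at once. When deliveries are settled with one-hop credits, every group $S$ pays at most $O(\sqrt{C_ST_S\ln(2J)})$ more than under the best static configuration it could have operated alone. Here $C_S$ and $T_S$ are the group's own storage and number of requests, and $J$ is the largest neighborhood size. Moreover, $T_S$ can be replaced, outside a logarithm, by the cost that caching can save, and even by the marginal value of storage. The credits cancel over the whole network, so these results also improve the known bounds on ordinary regret. The policy needs no knowledge of the horizon, the catalog size or the topology. A lower bound matches its joint dependence on storage, degree, horizon and savings.
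\end{abstract}

\section{Introduction}

Mobile devices can relieve a congested base station (BS) by storing popular files and passing them to one another over D2D links. What each device should store depends on demand that is local, changing and unknown in advance. This has motivated caching policies with small \emph{regret}, that is, with a cost close to that of the best static configuration in hindsight on every request sequence.

Paschos, Destounis and Iosifidis \cite{d2d} brought this approach to D2D networks with DOCP, a distributed form of online gradient descent. Consider $I$ devices with caches of size at most $C$, neighborhoods of size at most $J$, BS cost at most $c^*$, and $T$ requests. The main theorem of \cite{d2d} states a regret of $c^*\sqrt{2CJ^*T}$, where $J^*\le J+1$. This expression cannot hold on all networks, as Section~\ref{sec:lower} shows. The squared diameter of the decision set can be $2CI$, and a subgradient can have norm of order $c^*\sqrt J$. With these values the argument gives
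\begin{equation}\label{eq:known}
c^*\sqrt{2JCIT},
\end{equation}
which is the bound that the same authors prove for bipartite networks in \cite{ton}. It is the best catalog-independent guarantee for this model that we know of in the literature.

For one cache, gradient methods attain $\sqrt{2CT}$ \cite{infocom}, and this order is optimal \cite{bbs}. Network lower bounds and uncoded policies appear in \cite{bbs,leadcache}, for a model in which all users issue a request in every slot. Predictions are exploited in \cite{optimistic}. Mirror descent has been analyzed for one cache \cite{omd} and for a class of objectives that includes caching networks \cite{wtp}. Entropic updates also admit first-order bounds, which scale with the reward \cite{harvey}. These entropic bounds depend on the number of items, here the catalog size.

All these guarantees concern the aggregate cost. A device may thus spend its memory on busy neighbors and do much worse than it would alone, and so may any group of devices. Indeed, \cite{d2d} closes by asking how incentives, such as credits, can be built into the learning policy. For known demand, Owen \cite{owen} showed that dual prices divide the value of a linear production game so that no coalition gains by leaving. Coalition games have been applied to shared caches \cite{ahmadi} and to repeated allocation with stochastic values \cite{onyeze}, and regret for overlapping groups has been studied in prediction problems \cite{groups}. These works do not cover coalitions that own the storage and face adversarial demand.

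Our contributions are as follows. \emph{(i)} We extend the regret theorem of \cite{d2d} from the whole network to all $2^I$ coalitions simultaneously. Coalition $S$ has regret at most $42c^*\sqrt{C_ST_S\ln(2J)}$, however large the network is and however many requests the outsiders send. For the whole network, the factor $\sqrt J$ in \eqref{eq:known} becomes $O(\sqrt{\ln(2J)})$. \emph{(ii)} We show that the regret is governed by the value of storage rather than by the horizon. It scales with the square root of the achievable savings, which are small when the hit ratio is low, and it is logarithmic in $T$ when storage has no marginal value. For ordinary regret these results hold in the model of \cite{d2d} unchanged, without credits. \emph{(iii)} We prove a matching lower bound. We also show that credits are necessary for the coalition guarantee, and that even two-device coalitions must pay the factor $\sqrt{\ln J}$.

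\section{System Model}\label{sec:model}

We use the model of \cite{d2d} and add an account of credits.

\textbf{Network}. Device $i\in\Ic=\{1,\dots,I\}$ has a cache of size $C_i\ge0$. Links are bidirectional. The set $\Jc(i)$ consists of $i$ and its neighboring devices, and $J=\max_i|\Jc(i)|$. Device $i$ incurs cost $c_{i0}$ per unit of data fetched from the BS, and $c_{ij}\in[0,c_{i0})$ per unit fetched from $j\in\Jc(i)$, with $c_{ii}=0$. We choose the unit of cost so that $c^*=\max_ic_{i0}=1$.

\textbf{Requests}. The catalog has $N$ files of unit size. In slot $t$, device $i_t$ requests file $n_t$. The sequence is arbitrary and may depend on the cache contents.

\textbf{Caching}. Files are stored with MDS codes, so coded fractions that sum to one recover a file. Device $j$ holds a fraction $y_t^{j,n}$ of file $n$ in slot $t$. Before the request is revealed, $y_t$ is selected from
\[
\Yc=\Big\{y\in[0,1]^{I\times N}:\ \sum_ny^{j,n}\le C_j,\ j\in\Ic\Big\}.
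\]

\textbf{Routing}. Under configuration $y$, the requester fetches $z^j\in[0,y^{j,n_t}]$ from each $j\in\Jc(i_t)$ and $z^0\ge0$ from the BS. These amounts must sum to one. We denote the set of such routings by $\mathcal Z_t(y)$.

\textbf{Credits}. Devices may transfer credits, measured in units of cost, to one another. The \emph{net cost} $K_i$ of device $i$ after $T$ slots is the delivery cost of its own requests, plus the credits it has paid, minus the credits it has received. No credit enters or leaves the network.

\section{Problem Formulation}\label{sec:problem}

The least cost of serving the request of slot $t$ is
\begin{equation}\label{eq:cost}
f_t(y)=\min_{z\in\mathcal Z_t(y)}\ \sum_{j\in\Jc(i_t)\cup\{0\}}c_{i_tj}z^j,
\end{equation}
which is convex in $y$ \cite[Lemma 1]{d2d}. For a coalition $S\subseteq\Ic$, let $C_S=\sum_{j\in S}C_j$, and let $T_S$ be the number of slots $t\le T$ with $i_t\in S$. For $\theta\in[0,1]$, let $\Yc_S(\theta)$ contain the configurations $u\in\Yc$ with $u^j=0$ for $j\notin S$ and $\sum_nu^{j,n}\le\theta C_j$ for $j\in S$. Then
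\[
F_S(\theta)=\min_{u\in\Yc_S(\theta)}\ \sum_{t\le T:\,i_t\in S}f_t(u)
\]
is the cost of $S$ when it stands alone, knows its requests in advance, and uses a fraction $\theta$ of each of its caches.

\begin{definition}[Coalition Regret]
The regret of $S$ is
\[
R_T^S=\sum_{i\in S}K_i-F_S(1).
\]
\end{definition}

For $S=\Ic$ the credits cancel, and
\[
R_T^{\Ic}=\sum_{t=1}^Tf_t(y_t)-\min_{y\in\Yc}\sum_{t=1}^Tf_t(y)
\]
is the regret studied in \cite{d2d}. For $S=\{i\}$, the regret measures how much device $i$ loses by participating.

Our bounds involve the \emph{achievable savings} and, for $\varepsilon\in(0,1]$, the \emph{marginal value of storage}:
\[
G_S=F_S(0)-F_S(1),\quad D_S(\varepsilon)=\frac{F_S(1-\varepsilon)-F_S(1)}{\varepsilon}.
\]
Since $F_S$ is convex and nonincreasing, we have $0\le D_S(\varepsilon)\le G_S\le T_S$. The policy knows none of these quantities.

We first observe that credits cannot be dispensed with.

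\begin{proposition}\label{prop:credits}
There is a two-device network with i.i.d.\ requests on which every policy without credits has $\mathbb E R_T^{\{1\}}+\mathbb E R_T^{\Ic}\ge T/3$.
\end{proposition}
\begin{proof}
Take two files, $C_1=1$, $C_2=0$, a free D2D link and unit BS costs. In each slot, device 1 requests file 1 with probability $1/3$, and otherwise device 2 requests file 2. Let $p$ be the time average of $\mathbb E y_t^{1,1}$. Then $\mathbb ER_T^{\{1\}}=(1-p)T/3$. The expected total cost is at least $(1-p)T/3+2pT/3$, whereas storing file 2 costs $T/3$ in expectation. Hence $\mathbb ER_T^{\Ic}\ge pT/3$.
\end{proof}

\section{Distributed Caching Algorithm with Credits}\label{sec:algorithm}

The requester pays its neighbors the dual prices of \eqref{eq:cost}, and every device learns to earn as much as it can at these prices. The difficulty is that one device belongs to many coalitions. A quiet coalition tolerates little regret, so the device cannot afford to explore every file that a busy outsider mentions. Yet it must track those files on behalf of the coalitions that contain this outsider.

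\subsection{Finding the Prices}

Let $\alpha_t$ be the smallest value $c\in\{c_{i_tj}:j\in\Jc(i_t)\}$ for which
\[
\sum_{j\in\Jc(i_t):\,c_{i_tj}\le c}y_t^{j,n_t}\ge1,
\]
and let $\alpha_t=c_{i_t0}$ if there is no such value. Writing $(x)_+=\max\{x,0\}$, set
\begin{equation}\label{eq:beta}
\beta_t^j=(\alpha_t-c_{i_tj})_+\in[0,1],\qquad j\in\Jc(i_t),
\end{equation}
and $\beta_t^j=0$ for all other devices. The next lemma is an explicit form of \cite[Lemma 2]{d2d}.

\begin{lemma}[Prices]\label{lem:dual}
For every $u\in\Yc$,
\[
f_t(u)\ge\alpha_t-\sum_{j\in\Ic}\beta_t^ju^{j,n_t},
\]
with equality for $u=y_t$.
\end{lemma}
\begin{proof}
We have $c_{i_t0}\ge\alpha_t$ and $c_{i_tj}\ge\alpha_t-\beta_t^j$. Thus any $z\in\mathcal Z_t(u)$ costs at least $\alpha_t-\sum_j\beta_t^jz^j$, and $z^j\le u^{j,n_t}$. For $u=y_t$, fetch everything held by the neighbors with $c_{i_tj}<\alpha_t$. By the definition of $\alpha_t$, this is less than one unit and the remainder is available at unit cost $\alpha_t$. This routing attains equality.
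\end{proof}

In the spirit of \cite{owen}, the requester pays $\beta_t^jy_t^{j,n_t}$ credits to each $j\in\Jc(i_t)$, a payment to itself being void. Only delivered data is paid for. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:net}
K_i=\sum_{t\le T:\,i_t=i}\alpha_t-V_i,\qquad V_i=\sum_{t=1}^T\beta_t^iy_t^{i,n_t}.
\end{equation}
We call $V_i$ the \emph{revenue} of device $i$.

\subsection{Algorithm Design}

As in DOCP, the requester sends the message $(n_t,\beta_t^j)$ to each $j\in\Jc(i_t)$, itself included. We describe the update of one device with capacity $C>0$ and drop its superscript.

\emph{Ranks.} The device numbers its senders $q=1,2,\dots$ in order of first contact. If its $h$-th message is the $m$-th one from sender $q$, the message gets the rank
\begin{equation}\label{eq:rank}
\kappa=\min\{h,\ q^2m\}.
\end{equation}
Since $q\le J$, other senders cannot push this rank above $J^2m$. On the other hand, the number of messages of rank at most $M$ is at most
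\begin{equation}\label{eq:count}
M+\sum_{q\ge1}M/q^2\le3M.
\end{equation}

\emph{Tiers.} For each file $n$ and each tier $M\in\{1,2,4,\dots\}$, the device keeps a counter $w_{n,M}$ that responds only to messages of rank at most $M$. It also keeps a single number $\rho\ge1$, the accumulated \emph{rent} of a unit of storage. Define the following functions of $\rho$:
\begin{align*}
\ell_M&=\ln\Big(e+\frac{M}{C\rho}\Big),&\delta_M&=e^{-2\ell_M},\\
\eta_M&=\min\big\{1,\sqrt{\ell_M/\rho}\big\},&A_M&=\rho+6\sqrt{\rho(\ell_M+2)}.
\end{align*}
A counter of value $w$ in tier $M$ claims the space
\[
x_M(w,\rho)=(1+\eta_M)\,\delta_M\big(e^{\eta_M(w-A_M)_+}-1\big),
\]
and the stored fraction of file $n$ is
\begin{equation}\label{eq:place}
y^n(\rho)=\min\Big\{1,\ \sum_Mx_M(w_{n,M},\rho)\Big\}.
\end{equation}
A high tier hears many messages, but its weight $\delta_M$ stays small until the rent has grown enough to pay for exploring them.

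\begin{algorithm}[t]
\small
Each device starts with an empty cache, $\rho=1$ and all counters at zero\;
\For{$t=1,2,\dots$}{
Device $i_t$ computes \eqref{eq:beta} and fetches $n_t$ as in Lemma~\ref{lem:dual}\;
\For{$j\in\Jc(i_t)$ with $C_j>0$}{
$j$ receives $(n_t,\beta_t^j)$ and $\beta_t^jy_t^{j,n_t}$ credits\;
$j$ computes the rank $\kappa$ by \eqref{eq:rank}\;
\If{$y_t^{j,n_t}<1$}{$j$ adds $\beta_t^j$ to $w_{n_t,M}$ for all tiers $M\ge\kappa$\;}
$j$ raises $\rho$ by the least amount (possibly zero) that gives $\sum_ny^n(\rho)\le C_j$\;
$j$ sets $y_{t+1}^{j,n}=y^n(\rho)$ for all $n$\;
}
All other caches stay unchanged\;
}
\caption{Priced Online Caching Policy (POCP)}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} states the policy. It is well defined. After $h$ messages all counters are at most $h$, so $x_M>0$ requires $\rho\le h$ and $36\ell_M(h)\le h^2$. Thus only finitely many tiers contribute to \eqref{eq:place}, the occupancy is continuous in $\rho$, and it vanishes for $\rho\ge h$. The new rent therefore exists and is found by a one-dimensional search. All tiers $M\ge h$ have equal counters, so $O(\log(2h))$ counters per requested file suffice.

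Some ingredients have known origins. Shifted exponential allocations come from primal-dual paging \cite{bbn}. Learners that lose almost nothing against doing nothing appear in \cite{kp}. Adding the outputs of such learners is due to \cite{cutkosky}, and ignoring feedback at a saturated coordinate is a form of the constraint reduction of \cite{co}. The ranks and the rent-dependent tiers are what isolate a coalition from outside traffic. The analysis below does not rely on results from these papers.

\subsection{Performance Guarantees}

For a coalition $S$, let $B_S=2J^3T_S$ and
\[
\phi_S(x)=x\ln(e+B_S/x),\qquad\phi_S(0)=0.
\]
This function is increasing and concave, and $\phi_S(x)/x$ is nonincreasing.

\begin{theorem}[Regret of POCP]\label{thm:main}
For every network, request sequence and horizon $T$, the following hold simultaneously for all $S\subseteq\Ic$.

\noindent(a) We have $R_T^S\le G_S$ and
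\[
R_T^S\le24\sqrt{C_S\,\phi_S(G_S)}\le42\sqrt{C_ST_S\ln(2J)}.
\]
(b) For every $\varepsilon\in(0,1]$,
\[
R_T^S\le33\sqrt{C_S\,\phi_S\big(D_S(\varepsilon)\big)}+\frac{268}{\varepsilon}\,\phi_S(C_S).
\]
\end{theorem}

The proof proceeds from one counter to one device, and then to a coalition. To a counter we attach the potential
\[
\Psi_M(w,\rho)=\frac{\delta_M}{\eta_M}H\big(\eta_M(w-A_M)_+\big)\ge0,
\]
where $H(s)=e^s-1-s$.

\begin{lemma}[Potential]\label{lem:pot}
For $w\ge0$, $\rho\ge1$ and $\beta\in[0,1]$,
\begin{align}
\Psi_M(w+\beta,\rho)-\Psi_M(w,\rho)&\le\beta x_M(w,\rho)+\delta_M\eta_M,\label{eq:p1}\\
\partial_\rho\Psi_M(w,\rho)&\le-x_M(w,\rho),\label{eq:p2}\\
w-\rho-\Psi_M(w,\rho)&\le14\sqrt{\rho\ell_M}+3\ell_M.\label{eq:p3}
\end{align}
Here $\Psi_M$ is continuous and piecewise smooth in $\rho$, and \eqref{eq:p2} holds on each piece.
\end{lemma}
\begin{proof}
Drop the subscript $M$ and let $s=\eta(w-A)_+$.

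Adding $\beta$ to $w$ raises $s$ by at most $\eta\beta\le1$. Since $e^{\eta\beta}-1\le\eta\beta(1+\eta)$,
\[
H(s+\eta\beta)-H(s)\le\eta\beta\big[(1+\eta)(e^s-1)+\eta\big].
\]
Multiplying by $\delta/\eta$ gives \eqref{eq:p1}.

For \eqref{eq:p2}, let a dot denote $d/d\rho$. We have $\ell\ge1$ and $-1/\rho\le\dot\ell\le0$. Hence $\dot\eta\le0$ and $\eta^2\ge1/\rho$, so $0\le\dot\delta/\delta\le2/\rho\le2\eta^2$. Also, as $(\ell+1)^2\ge\ell(\ell+2)$,
\[
\dot A\ge1+\frac{3(\ell+1)}{\sqrt{\rho(\ell+2)}}\ge1+3\eta.
\]
Where $w<A$, both sides of \eqref{eq:p2} vanish. Where $w>A$, we have $\dot s=s\dot\eta/\eta-\eta\dot A$. With $H$ and $H'$ evaluated at $s$, this gives
\[
\partial_\rho\Psi=\frac\delta\eta\Big[\frac{\dot\delta}{\delta}H+\frac{\dot\eta}{\eta}(sH'-H)-\eta\dot AH'\Big].
\]
Since $H\le H'$ and $H\le sH'$, the right side is at most $\delta[2\eta-(1+3\eta)]H'=-x$.

For \eqref{eq:p3}, let $s_0=\ln(1+1/\delta)\le3\ell$. Then $\delta H'(s_0)=1$, and convexity gives $\delta H(s)\ge s-s_0$. Therefore $\Psi\ge w-A-3\ell/\eta$. Finally, $\ell/\eta\le\ell+\sqrt{\rho\ell}$ and $A\le\rho+6\sqrt{3\rho\ell}\le\rho+11\sqrt{\rho\ell}$.
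\end{proof}

The next lemma does not depend on the total number of messages that the device has received.

\begin{lemma}[Revenue]\label{lem:rev}
Consider a device with capacity $C>0$, and let $V$ and $\rho$ be its revenue and rent after slot $T$. Let $\mu\ge0$ be an integer, and let $u\in[0,1]^N$ satisfy $|u|:=\sum_nu^n\le C$. Let $W$ be the sum of $\beta u^n$ over the received messages $(n,\beta)$ of rank at most $\mu$. Then, with $\ell=\ln(e+2\mu/(C\rho))$,
\[
V\ge W+(C-|u|)\rho-23C\sqrt{\rho\ell}-3C\ell.
\]
\end{lemma}
\begin{proof}
Let $\Phi=\sum_{n,M}\Psi_M(w_{n,M},\rho)$, which is initially zero. Call a message \emph{saturated} if $y^n=1$ when it arrives, and let $V^\circ$ be the revenue from the other messages.

\emph{Step 1: evolution of $\Phi$.} A saturated message changes nothing. For any other message, $y^n=\sum_Mx_M$. By \eqref{eq:p1}, its counter update raises $\Phi$ by at most $\beta y^n+\sum_{M\ge\kappa}\delta_M\eta_M$. While the rent is being raised, $\sum_{n,M}x_M\ge\sum_ny^n>C$. By \eqref{eq:p2}, $\Phi$ then falls at rate at least $C$. So the final potential satisfies
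\begin{equation}\label{eq:phi}
\Phi\le V^\circ-C(\rho-1)+Z,
\end{equation}
where $Z$ is the sum of all the terms $\delta_M\eta_M$, each evaluated at the rent in force when its message arrived.

\emph{Step 2: bounding $Z$.} Take such a rent $r\le\rho$ and put $v=M/(Cr)$. Since $\ell_M\le e^{\ell_M-1}=(e+v)/e$, at rent $r$ we have
\[
\delta_M\eta_M\le(er)^{-1/2}(e+v)^{-3/2}.
\]
Now $(e+v)^{3/2}\ge\sqrt v\max\{e,v\}$, $vr=M/C$ and $v\ge M/(C\rho)$. With $M_0=eC\rho$, it follows that
\begin{align*}
M\delta_M\eta_M&\le\sqrt{CM/e}\,\min\{1/e,\ C\rho/M\}\\
&=\frac{C\sqrt\rho}{e}\min\Big\{\sqrt{M/M_0},\ \sqrt{M_0/M}\Big\}.
\end{align*}
By \eqref{eq:count}, tier $M$ contributes at most $3M$ terms to $Z$. Summing the geometric series on both sides of $M_0$,
\[
Z\le\frac{3C\sqrt\rho}{e}\cdot\frac{2}{1-2^{-1/2}}\le8C\sqrt\rho.
\]
As $\rho\ge1$, \eqref{eq:phi} yields
\begin{equation}\label{eq:vcirc}
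V^\circ\ge\Phi+C\rho-9C\sqrt\rho.
\end{equation}

\emph{Step 3: comparison with $u$.} If $\mu=0$, then $W=0$ and \eqref{eq:vcirc} suffices. Otherwise take the tier $M$ with $\mu\le M<2\mu$, so that $\ell_M\le\ell$. All potentials are nonnegative and $u^n\in[0,1]$. Hence, by \eqref{eq:p3},
\begin{align*}
\Phi&\ge\sum_nu^n\Psi_M(w_{n,M},\rho)\\
&\ge\sum_nu^nw_{n,M}-|u|\rho-C\big(14\sqrt{\rho\ell}+3\ell\big).
\end{align*}
Every unsaturated message of rank at most $\mu$ was added to its counter in tier $M$. Every saturated message earned $\beta\ge\beta u^n$. Thus $\sum_nu^nw_{n,M}+(V-V^\circ)\ge W$. Combining these inequalities with \eqref{eq:vcirc} and $\ell\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S$ and write $R,G,B,\phi$ for $R_T^S,G_S,B_S,\phi_S$. Since $\alpha_t\le c_{i_t0}$ and $V_j\ge0$, \eqref{eq:net} gives $\sum_{i\in S}K_i\le F_S(0)$, that is, $R\le G$. We may therefore assume $G>0$, and so $C_S>0$. Sums over $j$ below range over the members of $S$ with $C_j>0$. The other members store and earn nothing.

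Let $\mu_j$ be the largest rank of a message sent to $j$ by a member of $S$, or zero if there is none. By \eqref{eq:rank}, $\mu_j$ is at most $J^2$ times the number of such messages. Members of $S$ send at most $JT_S$ messages, so
\begin{equation}\label{eq:B}
\sum_j2\mu_j\le B.
\end{equation}
Let $\rho_j$ be the final rent of $j$, and put $\ell_j=\ln(e+2\mu_j/(C_j\rho_j))$ and $\Lambda=\sum_jC_j\rho_j\ge C_S$. Concavity of the logarithm, \eqref{eq:B} and $\rho_j\ge1$ give
\[
\sum_jC_j\rho_j\ell_j\le\phi(\Lambda),\qquad\sum_jC_j\ell_j\le\phi(C_S).
\]
By Cauchy--Schwarz, $\sum_jC_j\sqrt{\rho_j\ell_j}\le\sqrt{C_S\phi(\Lambda)}$.

Take $\varepsilon\in[0,1]$ and let $u$ attain $F_S(1-\varepsilon)$. By \eqref{eq:net} and Lemma~\ref{lem:dual},
\[
\sum_{i\in S}K_i\le F_S(1-\varepsilon)+\sum_j\Big(\sum_{t:\,i_t\in S}\beta_t^ju^{j,n_t}-V_j\Big).
\]
Apply Lemma~\ref{lem:rev} to each $j$ with $\mu_j$ and $u^j$. Its $W$ is at least the inner sum above, and $C_j-|u^j|\ge\varepsilon C_j$. With
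\[
E=23\sqrt{C_S\phi(\Lambda)}+3\phi(C_S),
\]
the cases $\varepsilon=0$ and $\varepsilon>0$ give, respectively,
\begin{equation}\label{eq:master}
R\le E,\qquad R\le\varepsilon\big(D_S(\varepsilon)-\Lambda\big)+E.
\end{equation}
Outsiders can make $\Lambda$, and hence $E$, large. The second inequality shows that the coalition then collects a correspondingly large rent. We use this to eliminate $\Lambda$.

\emph{Part (a).} Let $L=\ln(e+B/G)\ge1$. If $G\le576C_SL$, then $R\le G\le24\sqrt{C_SGL}$. Suppose now that $G>576C_SL$. We claim that
\begin{equation}\label{eq:claim}
R\le23\sqrt{C_SGL}+3\phi(C_S).
\end{equation}
For $\Lambda\le G$ this follows from $R\le E$. For $\Lambda>G$ we have $\phi(\Lambda)\le\Lambda L$, so \eqref{eq:master} with $\varepsilon=1$ gives
\[
R\le G-\Lambda+23\sqrt{C_S\Lambda L}+3\phi(C_S).
\]
The right side decreases in $\Lambda$ for $\Lambda\ge576C_SL$, and its value at $\Lambda=G$ is the bound in \eqref{eq:claim}. Next, $\ln x\le0.27\sqrt x$ for $x\ge576$, so
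\[
\phi(C_S)\le C_SL+C_S\ln\frac G{C_S}\le\Big(\frac1{24}+0.27\Big)\sqrt{C_SGL}.
\]
Thus $R\le24\sqrt{C_SGL}$ in this case too. The last inequality of (a) follows from $\phi(G)\le\phi(T_S)\le3T_S\ln(2J)$.

\emph{Part (b).} Write $D=D_S(\varepsilon)$. If $\Lambda\le2D$, then $\phi(\Lambda)\le2\phi(D)$ and $R\le E$ suffices. If $\Lambda>2D$, we use $C_S\phi(\Lambda)\le\Lambda\phi(C_S)$ in \eqref{eq:master} and maximize over $\Lambda$:
\begin{align*}
R&\le-\frac{\varepsilon\Lambda}2+23\sqrt{\Lambda\phi(C_S)}+3\phi(C_S)\\
&\le\Big(\frac{529}{2\varepsilon}+3\Big)\phi(C_S)\le\frac{268}\varepsilon\phi(C_S).\qedhere
\end{align*}
\end{proof}

To compare with \eqref{eq:known}, take $S=\Ic$. If the best configuration saves $p$ per request on average, part (a) gives regret $O(\sqrt{C_\Ic T\,p\ln(2J/p)})$. So the factor $J$ under the root is replaced by $p\ln(2J/p)$. Part (b) covers the opposite regime, where most savings come from a small part of the storage. If halving the caches does not raise the optimal cost, the regret is $O(C_\Ic\ln(e+J^3T/C_\Ic))$. We have not optimized the constants, and for small $J$ the bound \eqref{eq:known} can be numerically smaller.

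\subsection{Dynamic Network Costs}

Suppose that the costs, still in $[0,1]$, and the set $\Jc_t$ of devices within reach of the requester change arbitrarily with $t$. Lemma~\ref{lem:dual} concerns a single slot, and Lemmas~\ref{lem:pot} and~\ref{lem:rev} do not involve the topology. The only other use of the network is in \eqref{eq:B}. Hence Theorem~\ref{thm:main} remains valid with $J$ equal to the largest number of distinct devices, itself included, with which a device exchanges messages up to time $T$.

For the whole network more is true. By \eqref{eq:rank}, $\mu_j$ is at most the number of messages received by $j$, so we may take $B_\Ic=2\sum_t|\Jc_t|$. The ordinary regret is therefore at most $42\sqrt{C_\Ic T\ln(2\bar J)}$ under arbitrary mobility, where $\bar J=\frac1T\sum_t|\Jc_t|$ is the \emph{average} neighborhood size.

\section{Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:main}(a) has the optimal order in the worst case over networks, even for centralized policies that only control $R_T^\Ic$. The proof iterates the pairing argument of \cite{bbs}, first to select files and then to select their locations.

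\begin{theorem}[Lower Bound]\label{thm:lower}
Let $C,Q\ge1$ and $a,b\ge0$ be integers with $k=a+b\ge1$, and let $\Gamma=QC2^a$. Let $T$ be a multiple of $k$ such that $G:=2^{-b}T\ge k\Gamma$. There are a network with $J=2^a+1$, $\max_iC_i=C$ and $C_\Ic=\Gamma$, and a distribution of request sequences with $\mathbb EG_\Ic\le3G$, on which every policy has
\[
\mathbb ER_T^\Ic\ge\frac16\sqrt{\Gamma Gk}=\frac16\sqrt{C_\Ic\,G\log_2\frac{(J-1)T}{G}}.
\]
\end{theorem}
\begin{proof}
\emph{Network.} There are $Q$ disjoint clusters. Each has $2^a$ \emph{helpers} of capacity $C$, labeled by $\{0,1\}^a$. It also has a \emph{hub} linked to all its helpers, and a \emph{probe} $(p,v)$ for each $1\le p\le a$ and $v\in\{0,1\}$, linked to the helpers whose $p$-th bit is $v$. Hubs and probes have no cache. D2D links are free and the BS costs one. Since $a+1\le2^a$, we have $J=2^a+1$.

\emph{Requests.} Let $N=C2^k$ and divide time into $k$ equal phases. Each request independently picks a uniform cluster and a uniform file. In phases $1,\dots,b$ it comes from the hub. In phase $b+p$ it comes from probe $(p,v)$, with $v$ uniform. The mean number of requests per phase, cluster and file is $m=G/(k\Gamma)\ge1$.

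\emph{Online savings.} Call $1-f_t(y)$ the saving in slot $t$. A cluster stores at most a fraction $2^{-b}$ of the catalog, and the request is independent of $y_t$. So the expected saving of a policy in a hub phase is at most $2^{-b}T/k=\Gamma m$. In a probe phase it is at most $\Gamma m/2$, since the probe reaches any given helper of its cluster with probability $1/2$.

\emph{A static configuration.} In each cluster, start with all files alive. In each hub phase, pair the alive files and keep from each pair the one requested more often in that phase. This leaves $C2^a$ survivors, which get the empty label. In phase $b+p$, pair survivors that have equal labels, and append the bit $0$ to one label and $1$ to the other. Of the two ways to do so, choose the one under which more requests of this phase for the two files come from the probe matching the file's new bit. Pairings depend only on earlier phases, and ties are broken by fair coins. In the end each label in $\{0,1\}^a$ is carried by exactly $C$ files, which we store at that helper.

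Each choice takes the larger of two counts $X,X'$. Given the earlier phases, they count disjoint, equally likely events over independent slots, and each has mean $m$. Thus $Y=X-X'$ is a sum of independent symmetric variables in $\{-1,0,1\}$, with $\mathbb EY^2=2m$ and $\mathbb EY^4\le2m+3(2m)^2\le4(2m)^2$. H\"older's inequality gives
\[
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{2m}/2,
\]
so $\mathbb E\max\{X,X'\}\ge m':=m+\sqrt{2m}/4$.

A probe phase has $\Gamma/2$ pairs in the network, so our configuration saves at least $\Gamma m'/2$ in it, in expectation. Hub phase $p$ has $\Gamma2^{b-p}$ pairs. Given the first $p$ phases, each of their winners survives with probability $2^{p-b}$, by symmetry. The expected saving in that phase is therefore at least $\Gamma m'$. Subtracting the online savings,
\[
\mathbb ER_T^\Ic\ge k\Gamma\sqrt{2m}/8=\sqrt{2\Gamma Gk}/8\ge\sqrt{\Gamma Gk}/6.
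\]

\emph{Size of $G_\Ic$.} Let $X_n$ be the total number of requests for file $n$ in a given cluster. It is binomial with mean $km$, so $\mathbb Ee^{X_n}\le e^{(e-1)km}$. A static configuration saves in this cluster at most the sum of the $C2^a$ largest counts. Their average is at most $\ln\big(\sum_ne^{X_n}/(C2^a)\big)$, whose expectation is at most $b\ln2+(e-1)km\le3km$ by Jensen's inequality. Hence $\mathbb EG_\Ic\le3\Gamma km=3G$.
\end{proof}

On these instances, Theorem~\ref{thm:main}(a) and concavity bound the expected regret of POCP by $24\sqrt{\Gamma\phi_\Ic(3G)}=O(\sqrt{\Gamma Gk})$. The two theorems thus agree up to an absolute constant. Also, $a=0$ and $b=1$ give $J^*\le3$ and regret at least $\sqrt{QCT/72}$. For $Q>432$ this exceeds the expression $\sqrt{2CJ^*T}$ stated in \cite{d2d}.

The only trace of the outside network in Theorem~\ref{thm:main} is $J$. It cannot be replaced by the degree within the coalition.

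\begin{proposition}\label{prop:pair}
Let $b\ge1$ be an integer and let $T\ge b2^b$ be a multiple of $b$. Consider a star with free links and unit BS costs, whose center has a unit cache and whose $2^b$ leaves have none, and let $N=2^b$. Suppose that a policy with credits guarantees, on all sequences, $R_T^{\{i\}}\le0$ for each leaf $i$ and $R_T^S\le\gamma\sqrt{T_S}$ for each center--leaf pair $S$. Then $\gamma\ge\sqrt b/11$.
\end{proposition}
\begin{proof}
Use the requests of Theorem~\ref{thm:lower} with $C=Q=1$ and $a=0$, but let leaf $n$ issue the requests for file $n$. This leaves every $f_t$ unchanged. Let $S$ consist of the center and the busiest leaf. Then $T_S=G_\Ic$, $F_S(1)=0$ and $F_\Ic(1)=T-T_S$. The other leaves have total net cost at most $T-T_S$, so $R_T^S\ge R_T^\Ic$. Taking expectations gives $\gamma\sqrt{3G}\ge\sqrt{Gb}/6$.
\end{proof}

\section{Conclusions}

The messages that a D2D network exchanges in order to learn can also price its deliveries. With a suitable cache update, one policy then gives every coalition an order-optimal regret bound in terms of its own storage, requests and savings, and the bound for the whole network improves on those known for gradient descent. Our guarantee compares a coalition with standing alone from the first slot, and it assumes that requests and link costs are reported truthfully. Coalitions that leave midway, and devices that misreport, are left open.

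\begin{thebibliography}{99}\footnotesize
\bibitem{d2d} G.~S. Paschos, A.~Destounis, and G.~Iosifidis, ``Learning to cooperate in D2D caching networks,'' arXiv:1905.01530, 2019.
\bibitem{ton} G.~S. Paschos, A.~Destounis, and G.~Iosifidis, ``Online convex optimization for caching networks,'' \emph{IEEE/ACM Trans. Netw.}, 2020, arXiv:2001.06351.
\bibitem{infocom} G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache with no regrets,'' in \emph{IEEE INFOCOM}, 2019.
\bibitem{bbs} R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits of online network-caching,'' in \emph{ACM SIGMETRICS}, 2020, arXiv:2003.14085.
\bibitem{leadcache} D.~Paria and A.~Sinha, ``LeadCache: Regret-optimal caching in networks,'' in \emph{NeurIPS}, 2021.
\bibitem{optimistic} N.~Mhaisen, A.~Sinha, G.~Paschos, and G.~Iosifidis, ``Optimistic no-regret algorithms for discrete caching,'' arXiv:2208.06414, 2022.
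\bibitem{omd} T.~Si~Salem, G.~Neglia, and S.~Ioannidis, ``No-regret caching via online mirror descent,'' arXiv:2101.12588, 2021.
\bibitem{wtp} T.~Si~Salem, G.~\"Ozcan, I.~Nikolaou, E.~Terzi, and S.~Ioannidis, ``Online submodular maximization via online convex optimization,'' arXiv:2309.04339, 2023.
\bibitem{harvey} N.~Harvey, C.~Liaw, and T.~Soma, ``Improved algorithms for online submodular maximization via first-order regret bounds,'' in \emph{NeurIPS}, 2020.
\bibitem{owen} G.~Owen, ``On the core of linear production games,'' \emph{Math. Programming}, vol.~9, 1975.
\bibitem{ahmadi} M.~Ahmadi, J.~Roberts, E.~Leonardi, and A.~Movaghar, ``Cache subsidies for an optimal memory for bandwidth tradeoff in the access network,'' arXiv:1908.06659, 2019.
\bibitem{onyeze} C.~Onyeze, D.~X. Lin, S.~Banerjee, and \'E.~Tardos, ``Dynamic allocation of public goods with approximate core equilibria,'' arXiv:2511.04817, 2025.
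\bibitem{groups} A.~Blum and T.~Lykouris, ``Advancing subgroup fairness via sleeping experts,'' in \emph{ITCS}, 2020.
\bibitem{bbn} N.~Bansal, N.~Buchbinder, and J.~Naor, ``A primal-dual randomized algorithm for weighted paging,'' \emph{J. ACM}, vol.~59, 2012.
\bibitem{kp} M.~Kapralov and R.~Panigrahy, ``Prediction strategies without loss,'' in \emph{NIPS}, 2011.
\bibitem{cutkosky} A.~Cutkosky, ``Combining online learning guarantees,'' in \emph{COLT}, 2019.
\bibitem{co} A.~Cutkosky and F.~Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{COLT}, 2018.
\end{thebibliography}
\end{document}
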